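# How Many Releases Does Learner-Agnostic Prefiltering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider who removes harmful records from a public dataset must make one decision for many users, who may disagree about which records are harmful. We ask how the cost of this disagreement grows with the number $k$ of downstream learners, and how fast it falls if the provider publishes $r$ filtered versions. We answer both questions up to universal constants under a second-moment condition, for learners that include sample means and strongly convex regression and classification. With $n$ points, contamination rate $\epsilon$ and failure probability $\delta$, the minimax squared error of the worst-off learner has order

$$\epsilon+\frac1n\Big(\min_{1\le s\le r}s\,k^{1/(s+1)}+\ln\frac1\delta\Big).$$

One release therefore costs $\sqrt k$ and two cost $k^{1/3}$. On the order of $\ln k$ releases always suffice, and are sometimes necessary, to match a separate prefiltering for every learner. The lower bound holds even if the provider knows the distribution and may reweight the data. For sample means and fixed $r$, a linear program attains the rate.

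## 1 Introduction

Public datasets are curated once and then reused for many purposes. A single table of medical or economic records can support thousands of summary statistics and regressions. Such tables contain both corrupted records and genuine records with extreme values. A genuine record may ruin one analysis and be essential to another.

Minchev, Dimitrov and Konstantinov (2026) formalized the provider's task as *Learner-Agnostic Robust data Prefiltering* (LARP): choose a subset of the data on which every learner in a given set $\mathcal L$ performs well. They call the loss relative to learner-specific prefiltering the *price of LARP*. In their experiments the price grows with $|\mathcal L|$, but their theory gives no rate for this growth. They leave open the design of optimal procedures, the treatment of regression and classification, and the role of editing records.

Their comparison involves two extremes, one dataset for everybody or one dataset for each learner. A provider could also publish a few versions and tell each learner which one to use. We determine what each additional version is worth.

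**Contributions.** We find the minimax learner-agnostic risk for every number of learners $k$ and releases $r$ (Theorem 4.1). For $r=1$, which is LARP itself, it has order $\epsilon+(\sqrt k+\ln(1/\delta))/n$. Learner-specific prefiltering has $\ln k$ in place of $\sqrt k$.

We first prove hardness. We construct a distribution with positive coordinate means such that, for any $r$ reweightings of a typical clean sample, some coordinate has a nonpositive average under all of them. We then give a matching procedure, which uses the learners only as black boxes but searches exhaustively. For sample means we give an efficient procedure, optimal up to a factor depending only on $r$. Finally, we identify when the minimax price of LARP is bounded.

## 2 Related work

To our knowledge, neither the $\sqrt k$ rate for one release nor the trade-off in $r$ has appeared before.

**Robust estimation of many means.** Coordinatewise median-of-means estimates $k$ unit-variance means with squared error $O(\epsilon+\ln(k/\delta)/n)$; see Diakonikolas et al. (2022, Fact 2.1). Oliveira and Resende (2023) obtain uniform bounds for trimmed means, and Aden-Ali et al. (2026) study heavy-tailed estimation in $\ell_p$ norms. The estimators in this literature may discard different records for different statistics. We limit the number of distinct subsets.

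**Filtering and stability.** The closest guarantees for one common subset come from stability. For $k$ uncorrelated unit-variance coordinates, Diakonikolas, Kane and Pensia (2020) find a subset with squared Euclidean error $O(\epsilon+(k\ln k+\ln(1/\delta))/n)$. Diakonikolas et al. (2022, Example 1) show that even coordinatewise stability can fail for every subset unless $n=\Omega(k)$, and so they clip entries. We show that accurate subsets exist, and can be found, already when $n$ has order $\sqrt k$. Their example uses rare large coordinates, as ours does, but it obstructs stability and not accuracy.

**Data selection and random convex hulls.** Hanneke et al. (2025) select small training sets for one fixed learner. Reweighting for $k$ sample means amounts to approximating the mean from within the convex hull of the sample. Hayakawa, Lyons and Oberhauser (2021) and Hayakawa (2026) give such approximations for sample sizes at least linear in the dimension, and Bullins et al. (2026) treat bounded distributions. Our case $r=1$ shows that under a coordinate variance bound alone, the worst-case sup-norm distance is $\Theta(k^{1/4}/\sqrt n)$ for $n\gtrsim\sqrt k$.

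**Techniques.** We use the alteration method (Alon and Spencer, 2016) and an inequality of Talagrand (1995). The principle that a few deletions yield exponential tails is familiar from the deletion method (Janson and Ruciński, 2004). Our pilot estimates are those of Nemirovski and Yudin (1983) and Hsu and Sabato (2016). Our rounding follows the threshold rounding for covering problems (Hochbaum, 1982).

## 3 Framework

**Learning setup.** Clean points $X_1,\dots,X_n$ are drawn independently from $\mathcal D$. An adversary sees them and replaces those indexed by a set $O$ with $|O|\le\epsilon n$. The provider observes the result $x_1,\dots,x_n$. Each of the $k$ learners $l\in\mathcal L$ maps a nonempty dataset to a Euclidean space of any dimension, where it has a target $\theta_l$. For $T\subseteq[n]$, we write $l(T)$ for its output on $(x_i)_{i\in T}$.

**Definition 3.1 (Regularity).** The set $\mathcal L$ is *$\sigma$-regular* for $\mathcal D$ if each $l\in\mathcal L$ has a vector-valued function $g_l$ with $\mathbb Eg_l(X)=0$ and $\mathbb E\|g_l(X)\|^2\le\sigma^2$ such that, for every dataset $y_1,\dots,y_t$,

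$$\|l(y_1,\dots,y_t)-\theta_l\|\le\Big\|\frac1t\sum_{i=1}^tg_l(y_i)\Big\|.$$

The provider does not know $g_l$, and the variables $g_l(X)$ may be arbitrarily dependent. There are two main examples.

- The sample mean of a statistic $f_l$ has $g_l=f_l-\theta_l$.
- Empirical risk minimization for a differentiable, $\lambda$-strongly convex loss $\ell(w,x)$ has $g_l=\nabla\ell(\theta_l,\cdot)/\lambda$, where $\mathbb E\nabla\ell(\theta_l,X)=0$. Indeed, the empirical loss $\hat L$ and its minimizer $\hat w$ satisfy $\lambda\|\hat w-\theta_l\|^2\le\langle\nabla\hat L(\theta_l),\theta_l-\hat w\rangle$.

The second example covers least-squares, logistic and Huber regression with a ridge penalty. Unpenalized Huber estimators need not be regular.

**Prefiltering with several releases.** An *$r$-release procedure* $F$ outputs at most $r$ nonempty sets $T_b\subseteq[n]$ and assigns each learner $l$ to one of them, $T_{a(l)}$. Its learner-agnostic risk is

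$$R_{agn}(F)=\max_{l\in\mathcal L}\|l(T_{a(l)})-\theta_l\|^2.$$

The case $r=1$ is LARP, and $r=k$ is learner-specific prefiltering. Writing $Q_{1-\delta}$ for the $(1-\delta)$-quantile, define

$$\mathcal R_r=\sup_{|\mathcal L|=k}\ \inf_F\ \sup_{\mathcal D,\ \text{adversary}}Q_{1-\delta}\big(R_{agn}(F)\big).$$

Here $\mathcal D$ ranges over the distributions for which $\mathcal L$ is $\sigma$-regular.

**The rate.** With $s$ ranging over integers, put

$$\Lambda_r(k)=\min_{1\le s\le r}s\,k^{1/(s+1)},\qquad \Psi=\epsilon+\frac{\Lambda_r(k)+\ln(1/\delta)}n.$$

Appendix A.1 verifies that

$$\max\{1,\ln k\}\le\Lambda_r(k)\le\max\{e,k^{1/(r+1)}\}\,(1+\ln k),\tag{1}$$

$$\Lambda_r(k)=r\,k^{1/(r+1)}\quad\text{if }\ln k\ge2(r+1).\tag{2}$$

The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide universal constants, which we do not optimize. By scaling, all proofs take $\sigma=1$.

## 4 Theoretical analysis of learner-agnostic risk

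**Theorem 4.1.** Let $k,r\ge1$, $0<\delta\le1/4$ and $\Psi\le1/1600$. Then $\mathcal R_r\asymp\sigma^2\Psi$.

Section 4.1 proves the lower bound, Section 4.2 proves the upper bound, and Section 4.3 gives the efficient procedure.

### 4.1 Hardness of serving many learners with few releases

An informal example explains the exponent for $r=1$. Suppose that about $\sqrt k$ of the $n$ records belong to a rare category, which is split evenly into $k$ cells. One learner estimates the standardized frequency of the category, and the others do so for the cells. Keeping a rare record gives its cell a squared error of about $\sqrt k/n$. Deleting all rare records gives the category the same error.

Two releases resolve this particular conflict. The next construction resists any $r$ releases.

**Theorem 4.2.** Suppose $H=\lfloor2^{-17}k^{1/(r+1)}\rfloor\ge1$ and $M=rH\le n$. There is a distribution on $\mathbb R^k$ whose coordinates have variance at most $1$ and mean at least $\frac1{16}\sqrt{M/n}$, with the following property. With probability at least $1-2e^{-2M}$, for all $w^1,\dots,w^r\in\mathbb R^n_{\ge0}$ there is a coordinate $j$ such that

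$$\sum_{i=1}^nw^b_iX_{ij}\le0\qquad\text{for every }b\in[r].$$

We use a positive random variable $Z$ whose second moment is spread over many scales. Define

$$\phi(v)=\frac{Hv^3}{8(1+Hv)^2},\qquad\mathbb P(Z\le y)=e^{-\phi(1/y)}\quad(y>0).$$

The function $\phi$ is increasing on $[0,\infty)$. It is also convex, because $x^3/(1+x)^2$ has second derivative $6x/(1+x)^4$. Moreover,

$$\mathbb EZ^2\le\int_0^\infty2y\,\phi(1/y)\,dy=\int_0^\infty\frac{H\,dy}{4(y+H)^2}=\frac14.\tag{3}$$

Say that $z\in\mathbb R^M$ *hits* $v\in\mathbb R^M_{\ge0}$ if $v_iz_i\ge1$ for some $i$.

**Lemma 4.3.** Let $v^1,\dots,v^r\in\mathbb R^M_{\ge0}$ each have coordinate sum at least $1/2$. A vector of $M$ independent copies of $Z$ hits all of them with probability at least $(2^{16}H)^{-r}$.

*Proof.* Write the random vector as the coordinatewise maximum of independent layers $Z^{(1)},\dots,Z^{(r)}$. Each layer has independent entries with distribution function $e^{-\phi(1/y)/r}$. Set

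$$q_t=\frac{(t/r)^3}{2^{11}H},\qquad p_t=q_1\cdots q_t,\qquad p_0=1.$$

We show by induction on $t\le r$ that any family of at most $t$ vectors as in the statement is hit by the maximum of the first $t$ layers with probability at least $p_t$. The case $t=0$ is trivial. For $t\ge1$, we may enlarge the family to exactly $t$ vectors.

Let $a_{i,s}$ be the $s$-th largest of their $i$-th coordinates. Since $\sum_s\sum_ia_{i,s}\ge t/2$, some $s\in[t]$ satisfies $\sum_ia_{i,s}\ge t2^{-s-1}$. Fix this $s$ and put $x=t2^{-s-1}/r\le1/4$. By Jensen's inequality and $M=rH$,

$$\frac1r\sum_{i=1}^M\phi(a_{i,s})\ge H\phi(x/H)=\frac{x^3}{8H(1+x)^2}\ge\frac{x^3}{16H}.$$

Hence the event that $a_{i,s}Z^{(t)}_i\ge1$ for some $i$ has probability at least

$$1-e^{-x^3/(16H)}\ge\frac{x^3}{32H}=\frac{(t/r)^3}{2^{3s+8}H}\ge2^{-11(s-1)}q_t\ge\frac{p_t}{p_{t-s}}.$$

On this event, layer $t$ hits at least $s$ of the vectors. At most $t-s$ remain, and they are determined by layer $t$. By independence and induction, the first $t-s$ layers hit them all with probability at least $p_{t-s}$. This completes the induction. Finally,

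$$p_r=(2^{11}H)^{-r}(r!/r^r)^3\ge(2^{11}e^3H)^{-r}\ge(2^{16}H)^{-r}.\qquad\square$$

*Proof of Theorem 4.2.* Let $\eta=M/(32n)$. Take independent variables $\xi_i\sim\mathrm{Ber}(\eta)$ and $Z_{ij}\sim Z$, and set

$$X_{ij}=\frac{\xi_i(1-Z_{ij})}{\sqrt{2\eta}}.$$

By (3), $\mathbb EX_{ij}^2\le5/8$ and $\mathbb EX_{ij}\ge\frac12\sqrt{\eta/2}=\frac1{16}\sqrt{M/n}$.

The probability that $\sum_i\xi_i\ge M$ is at most $(e/32)^M\le e^{-2M}$. Condition on values of $\xi$ outside this event, and relabel the rows so that $\xi_i=0$ for $i>M$.

Let $G$ be the set of vectors in $\frac1{2M}\mathbb Z^M_{\ge0}$ with coordinate sum in $[1/2,1]$. Then $|G|\le\binom{3M}M\le8^M$. The definition of $H$ gives

$$k(2^{16}H)^{-r}\ge2^{r+17}H\ge5r^2H=5rM.$$

The $k$ columns $(Z_{ij})_{i\le M}$ are independent. By Lemma 4.3 and a union bound, outside an event of probability $8^{rM}e^{-5rM}\le e^{-2M}$, every $r$-tuple from $G$ has a column that hits all its members.

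Now take any $w^1,\dots,w^r$. If $\sum_iw_i^b\xi_i=0$, the desired inequality for $b$ holds for all $j$. Otherwise, normalize $(w_i^b\xi_i)_{i\le M}$ to a probability vector $u^b$. Rounding its entries down to multiples of $1/(2M)$ gives $v^b\in G$. Some column $j$ hits all these $v^b$, so $\sum_iu_i^bZ_{ij}\ge1$ for each such $b$. The sum $\sum_iw_i^bX_{ij}$ is a positive multiple of $1-\sum_iu_i^bZ_{ij}$, and is therefore nonpositive. $\square$

*Proof of the lower bound in Theorem 4.1.* Let the learners be the $k$ coordinate means. We first obtain the classical terms. Take independent coordinates distributed as $\mathrm{Ber}(\eta)/\sqrt\eta$. If an observed column is entirely zero, every procedure has risk at least $\eta$.

- For $\eta=\epsilon/2>0$, Markov's inequality shows that the adversary can zero the first column with probability at least $1/2$.
- For $\eta=\ln(k/\delta)/(4n)\le1/2$, each clean column is zero with probability at least $e^{-2\eta n}=\sqrt{\delta/k}\ge2\delta/k$. So some column is zero with probability at least $1-e^{-2\delta}>\delta$.

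Thus $\mathcal R_r\gtrsim\epsilon+\ln(k/\delta)/n$. If $k^{1/(r+1)}<2^{17}$, then (1) gives $\Lambda_r(k)\lesssim\ln(k/\delta)$ and we are done. Otherwise, (2) shows that Theorem 4.2 applies with $2^{-18}\Lambda_r(k)\le M\le n$. Every procedure then has risk at least $M/(256n)$ with probability at least $1-2e^{-2}>\delta$. $\square$

This argument is unaffected if the provider knows $\mathcal D$, or if each learner receives its best release in hindsight.

### 4.2 An optimal prefiltering procedure

We first show that good releases exist. For a parameter $m$, each release will reduce the number of unserved learners by a factor of $m$, and the last release will serve $m^2$ learners at once. Hence $r$ releases can serve $m^{r+1}$ learners.

We use two published inequalities.

- **Bernstein's inequality in Hilbert space** (Pinelis, 1994, Theorem 3.4). If $U_i$ are independent and centered, with $\|U_i\|\le a$ and $\sum_i\mathbb E\|U_i\|^2\le v$, then $\mathbb P(\|\sum_iU_i\|\ge t)\le2\exp\big(-t^2/(2v+2at/3)\big)$.
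- **Control by two points** (Talagrand, 1995, Theorem 3.1.1). For an event $A$ in a product probability space, let $h_A(x)=\min_{y,y'\in A}|\{i:x_i\notin\{y_i,y_i'\}\}|$. Then $\mathbb P(h_A\ge t)\le2^{-t}/\mathbb P(A)^2$, in outer probability if necessary.

**Setup.** Fix a real $m\ge1$ and a block $B$ of $N$ clean points. Put $\tau=\sqrt{N/m}$ and $\beta=m\tau=\sqrt{mN}$. Let $\mathrm{cl}(z)$ be the projection of $z$ onto the ball of radius $\tau$ about the origin, and let $\mathrm{ex}(z)=(\|z\|-\tau)_+$ be the excess. Both maps are 1-Lipschitz. For a deletion set $D\subseteq B$, say that $(B,D)$ *serves* $l$ if

$$\Big\|\sum_{i\in B}\mathrm{cl}(g_l(X_i))\Big\|\le11\beta\qquad\text{and}\qquad\sum_{i\in B\setminus D}\mathrm{ex}(g_l(X_i))\le16\beta.\tag{4}$$

This condition tolerates further deletions. By the triangle inequality, every $T\subseteq B\setminus D$ satisfies

$$\Big\|\sum_{i\in T}g_l(X_i)\Big\|\le27\beta+\tau|B\setminus T|.\tag{5}$$

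**Lemma 4.4.** Fix $J\subseteq\mathcal L$. With probability at least $1-e^{-m}$, there is $D\subseteq B$ with $|D|\le21m$ such that $(B,D)$ serves all but $u$ learners of $J$ or fewer. Here $u=0$ if $|J|\le m^2$, and $u=|J|/m$ otherwise.

*Proof.* Let $Y_{il}=\mathrm{ex}(g_l(X_i))/\beta$ and $W_l=\sum_{i\in B}Y_{il}$. Since $(y-\tau)_+\le y^2/(4\tau)$,

$$\mathbb EW_l\le\frac14,\qquad\sum_{i\in B}\mathbb EY_{il}^2\le\frac1m.\tag{6}$$

Let $A$ be the event that some $D$ with $|D|\le8m$ makes $\sum_{i\in B\setminus D}Y_{il}\le8$ for all $l\in J$, with at most $u/4$ exceptions.

*Step 1: $\mathbb P(A)\ge1/2$.* If $|J|>m^2$, take $D=\emptyset$. Chebyshev's inequality gives $\mathbb P(W_l>8)\le1/(49m)$, and Markov's inequality then gives $\mathbb P(A^c)\le4/49$.

Suppose $|J|\le m^2$. Each learner requests deletions only if it needs them. Set $D_l=\{i:Y_{il}>m^{-1/2}\}$ if $W_l>3$, and $D_l=\emptyset$ otherwise. By independence, (6) and Chebyshev's inequality,

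$$\mathbb E|D_l|\le\sum_i\mathbb P(Y_{il}>1)+\sum_i\mathbb P(Y_{il}>m^{-1/2})\,\mathbb P(W_l-Y_{il}>2)\le\frac1m+\frac1m.$$

Thus $D=\bigcup_{l\in J}D_l$ has expected size at most $2m$, and $\mathbb P(|D|>8m)\le1/4$.

After deleting $D$, the sum for $l$ is at most $\max\{3,V_l\}$, where $V_l=\sum_iY_{il}\mathbf 1\{Y_{il}\le m^{-1/2}\}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{\sqrt mV_l}\le e^{2\sqrt m}$. Therefore

$$\mathbb P(V_l>8\text{ for some }l\in J)\le m^2e^{-6\sqrt m}\le e^{-2}<\tfrac14.$$

*Step 2: amplification.* By Talagrand's inequality, the block satisfies $h_A<5m$ except with probability $4\cdot2^{-5m}\le e^{-m}/2$. In that case, take $y,y'\in A$ attaining $h_A$. Let $D$ consist of their two deletion sets and the indices where $X_i\notin\{y_i,y_i'\}$. Then $|D|\le21m$. Every surviving point is a surviving point of $y$ or of $y'$, and excesses are nonnegative. So the second condition in (4) holds with at most $u/2$ exceptions.

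*Step 3: the clipped sums.* Since $\mathbb Eg_l=0$, (6) shows that the clipped sum in (4) has an expectation of norm at most $\beta/4$. Apply Bernstein's inequality with $a=2\tau$, $v=N$ and $t=10\beta$. Each learner violates the first condition with probability at most $2e^{-6m}$.

Now use a union bound if $|J|\le m^2$, and Markov's inequality otherwise. More than $u/2$ learners violate the first condition with probability at most $4m^2e^{-6m}\le e^{-m}/2$. Together with Step 2, this proves the lemma. $\square$

**Proposition 4.5.** Suppose $\Psi\le1/1600$. With probability at least $1-\delta/2$, whatever the adversary does, there are at most $r$ nonempty sets $T_b\subseteq[n]\setminus O$ such that $\min_b\|l(T_b)-\theta_l\|\le588\sigma\sqrt\Psi$ for every $l\in\mathcal L$.

*Proof.* By decreasing $r$, we may assume that $\Lambda_r(k)=rk^{1/(r+1)}$. Set

$$m=k^{1/(r+1)}+4+\frac{\epsilon n+\ln(2/\delta)}r,$$

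so that $rm\le6n\Psi$. Fix $3r$ disjoint blocks of size $N=\lfloor n/(3r)\rfloor\ge n/(6r)$. Then $m/N\le36\Psi\le1/44$.

For each choice of $2r$ blocks, consider the following process on the clean sample. Start with $J=\mathcal L$ and visit the chosen blocks in order. A block *succeeds* if the conclusion of Lemma 4.4 holds for the current $J$. After a success, take the first valid $D$ in a fixed ordering and remove from $J$ the learners that it serves.

The current $J$ depends only on earlier blocks, so each block fails with conditional probability at most $e^{-m}$. The probability that some choice of blocks has $r$ or more failures is thus at most

$$\binom{3r}{2r}\binom{2r}re^{-rm}\le e^{-r(m-4)}\le\delta/2.$$

Assume that this does not happen.

Since $|O|\le rm$, some $2r$ blocks each contain at most $m$ indices of $O$. For this choice, let $(B_b,D_b)_{b\le r}$ be the first $r$ successes. After $r-1$ of them, $|J|\le k/m^{r-1}\le m^2$. The last one therefore serves every remaining learner.

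Let $T_b=B_b\setminus(D_b\cup O)$, so that $|B_b\setminus T_b|\le22m\le N/2$. If $(B_b,D_b)$ serves $l$, then regularity and (5) give

$$\|l(T_b)-\theta_l\|\le\frac{49\beta}{N/2}=98\sqrt{m/N}\le588\sqrt\Psi.\qquad\square$$

These sets depend on the unknown $g_l$ and $O$. To find comparable sets, the provider uses standard pilot estimates, constructed in Appendix A.2.

**Lemma 4.6.** Suppose $\Psi\le1/1600$. By running the learners on subsets of the observed data, one can compute $(\tilde\theta_l)_{l\in\mathcal L}$ such that $\max_l\|\tilde\theta_l-\theta_l\|\le90\sigma\sqrt\Psi$ with probability at least $1-\delta/2$.

*Proof of the upper bound in Theorem 4.1.* Output the releases and the assignment that minimize $\max_l\|l(T_{a(l)})-\tilde\theta_l\|$. With probability at least $1-\delta$, the conclusions of Proposition 4.5 and Lemma 4.6 both hold. The minimum is then at most $678\sqrt\Psi$, so every learner is within $768\sqrt\Psi$ of its target. $\square$

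The procedure does not need to know $\sigma$.

### 4.3 Prefiltering by linear programming

**Theorem 4.7.** Let the learners be sample means of known statistics $f_l$, with $\mathbb E\|f_l(X)-\theta_l\|^2\le\sigma^2$ for a known $\sigma$. Put $m=k^{1/(r+1)}+\epsilon n+\ln(2r/\delta)$, and assume $r^2m\le n/1600$. There is an $r$-release procedure that computes the pilot estimates, solves one linear program with $O(nk)$ variables and constraints, and satisfies

$$R_{agn}\lesssim\sigma^2r^3m/n$$

with probability at least $1-\delta$. For $r=1$, it deletes at most $44m$ points.

*Proof.* Fix disjoint blocks $B_1,\dots,B_r$ of size $N=\lfloor n/r\rfloor$, and define $\tau$ and $\beta$ as before. Let $\tilde g_{il}=f_l(x_i)-\tilde\theta_l$ and $\gamma=106\beta$. Call a pair $(l,b)$ *allowed* if $\|\sum_{i\in B_b}\mathrm{cl}(\tilde g_{il})\|\le\gamma$.

Find fractional deletions $d_i\ge0$ and fractional assignments $z_{lb}\ge0$, with $z$ supported on allowed pairs, such that for all $l$ and $b$,

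$$\sum_{b'}z_{lb'}=1,\qquad\sum_{i\in B_b}d_i\le22m,\qquad\sum_{i\in B_b}(z_{lb}-d_i)_+\,\mathrm{ex}(\tilde g_{il})\le\gamma z_{lb}.$$

One auxiliary variable for each positive part makes this a linear program. Release $T_b=\{i\in B_b:d_i\le1/(2r)\}$, and assign $l$ to some $b$ with $z_{lb}\ge1/r$. If the program is infeasible, release the whole dataset.

*Feasibility.* Run the process from Proposition 4.5 on these $r$ blocks. All of them succeed with probability at least $1-re^{-m}\ge1-\delta/2$, and then every learner is served by some $(B_b,D_b)$. Since $n\Psi\le rm$, Lemma 4.6 gives $\max_l\|\tilde\theta_l-\theta_l\|\le90\beta/N$ with probability at least $1-\delta/2$. Assume both events.

Let $d$ be the indicator of $O\cup\bigcup_bD_b$, and let $z$ assign each learner to a block that serves it. The deletion constraints hold because $|O|\le m$. By (4) and the Lipschitz property, each assigned pair has a clipped sum of norm at most $11\beta+90\beta+2\tau m\le\gamma$. Its surviving excess is at most $16\beta+90\beta=\gamma$. Hence $(d,z)$ is feasible.

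*Rounding.* Any feasible solution has $|B_b\setminus T_b|\le44rm\le N/2$. If $l$ is assigned to $b$, then $z_{lb}-d_i\ge z_{lb}/2$ on $T_b$. It follows that $\sum_{i\in T_b}\mathrm{ex}(\tilde g_{il})\le2\gamma$, and so

$$\Big\|\sum_{i\in T_b}\tilde g_{il}\Big\|\le3\gamma+44rm\tau\le362r\beta.$$

Dividing by $|T_b|\ge N/2$ and adding the pilot error gives $\|l(T_b)-\theta_l\|\le814r\sqrt{m/N}$. Since $N\ge n/(2r)$, the bound follows. $\square$

## 5 Price of learner-agnostic prefiltering

For $r\le k$, define the *minimax price* of $r$ releases as $\Pi_r=\mathcal R_r/\mathcal R_k$.

**Corollary 5.1.** Under the assumptions of Theorem 4.1,

$$\Pi_r\asymp1+\frac{\Lambda_r(k)}{\epsilon n+\ln(k/\delta)}.$$

In particular, the following hold as $k\to\infty$.

1. For fixed $r$, the price is bounded if and only if $k=O\big((\epsilon n+\ln(1/\delta))^{r+1}\big)$.
2. If $\epsilon n$ and $1/\delta$ are bounded, then $\Pi_1=\Theta(\sqrt k/\ln k)$, and $\Pi_r$ is bounded if and only if $r=\Omega(\ln k)$.

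*Proof.* By (1), $\Lambda_k(k)\asymp1+\ln k$. The formula now follows from Theorem 4.1 and $\Lambda_r(k)\ge\ln k$. Part 1 follows from (2) and $\ln k=o(k^{1/(r+1)})$.

For part 2, note that $\Lambda_1(k)=\sqrt k$, and put $y=\ln k/(r+1)$. If $y$ is bounded, (1) gives $\Lambda_r(k)=O(\ln k)$. If $y\ge2$, (2) gives $\Lambda_r(k)/\ln k\ge e^y/(2y)$, which diverges with $y$. $\square$

**Benefits of a few releases.** One shared dataset can serve about $(\epsilon n)^2$ learners with no loss in rate. Beyond that point, additional releases help quickly. Dividing the learners into $r$ equal groups in advance would only reduce $\sqrt k$ to $\sqrt{k/r}$. The improved exponent comes from assigning learners after seeing the data.

On clean data at constant confidence, publishing $r$ unfiltered blocks already gives the rate $rk^{1/r}/n$, by the usual median-of-means calculation. However, $r$ corrupted points can spoil all these blocks. Theorem 4.1 improves the exponent to its optimal value, and shows that $O(\ln k)$ releases suffice for every admissible $\epsilon$ and $\delta$.

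**Average and worst-case prices.** Our ratio concerns the worst-case objective of LARP, whereas Minchev et al. measure an average loss over learners on a given instance. Averaging can hide the effect found here. The concatenation $k^{-1/2}(l)_{l\in\mathcal L}$ is a single $\sigma$-regular learner. By Theorem 4.1, one release therefore achieves *average* squared error $O(\sigma^2(\epsilon+\ln(1/\delta)/n))$ for every $k$.

**Editing records.** When the learners are coordinate means, a provider allowed to edit records can overwrite every row with the coordinatewise median-of-means. This attains the learner-specific rate with one release. Theorem 4.2 thus separates editing from all deletion and reweighting methods by a factor of order $\sqrt k/\ln k$.

## 6 Conclusion

We determined the minimax risk of learner-agnostic prefiltering for regular learners, with any number of releases. The cost of sharing one dataset grows as $\sqrt k$, and it disappears after logarithmically many releases.

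We do not know whether the optimal rate can be attained in polynomial time with constants independent of $r$. Our lower bound uses heavy tails, and the corresponding trade-off under higher moment assumptions also remains to be determined.

## A Proofs of auxiliary results

### A.1 Proof of (1) and (2)

For $s\ge1$ we have $sk^{1/(s+1)}\ge1$. The inequalities $e^y\ge ey$ and $s/(s+1)\ge1/2$ also give $sk^{1/(s+1)}\ge(e/2)\ln k$. For the upper bound in (1), take $s=\min\{r,1+\lfloor\ln k\rfloor\}$.

The derivative of $\ln s+\ln k/(s+1)$ in $s$ is nonpositive whenever $\ln k\ge(s+1)^2/s$. If $\ln k\ge2(r+1)$, this holds throughout $[1,r]$, which proves (2). $\square$

### A.2 Proof of Lemma 4.6

Let $K=\lceil32(\epsilon n+\ln(2k/\delta))\rceil$. By (1), $K\le56n\Psi\le n$. Run each learner on $K$ fixed disjoint groups of size $\lfloor n/K\rfloor\ge n/(2K)$, and put $\rho=4\sqrt{K/n}$.

On the clean sample, regularity and Markov's inequality show that each output is farther than $\rho$ from $\theta_l$ with probability at most $1/8$. By Hoeffding's inequality and a union bound, every learner has fewer than $K/4$ such outputs, except with probability $ke^{-K/32}\le\delta/2$. The adversary affects at most $K/32$ groups. So, for every $l$, more than half of the observed outputs lie within $\rho$ of $\theta_l$.

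Around each output, take the smallest closed ball that contains more than half of the outputs. Let $\tilde\theta_l$ be the center of the smallest of these balls. Its radius is at most $2\rho$, and it contains an output within $\rho$ of $\theta_l$. Hence

$$\|\tilde\theta_l-\theta_l\|\le3\rho\le12\sqrt{56\Psi}\le90\sqrt\Psi.\qquad\square$$
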